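# Existence of the maximum likelihood estimator in panel data with grouped coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel models with interactive effects and grouped regression coefficients are fitted by maximising a Gaussian likelihood in which each individual has its own error variances. We ask how many periods $T$ are needed for the maximum to exist. We consider the model of Ke, Li and Zhang (2016), with $p$ covariates, $q$ factors and $n>q$ individuals. Zero error variances are allowed, and the data are assumed to have a positive density. The maximum exists almost surely if and only if $T\ge q+2+\kappa$, where $\kappa$ is the largest number of groups represented among the coefficients of $q+1$ individuals. Below this threshold, parity and topology intervene. If $p>q$ and every individual has a coefficient in each of the $K$ groups, the maximum exists with positive probability if and only if there is a nonsingular bilinear map $\mathbb R^{q+1}\times\mathbb R^{K+1}\to\mathbb R^{T-1}$. In that case $K+2$ periods can suffice exactly when the sphere $S^K$ carries $q$ independent vector fields. Finally, assume normal errors, bounded parameters, strong factors and a given correct partition into a fixed number $K\ge2$ of large groups. Then the global maximiser is root-$n$ asymptotically normal for every fixed $T\ge q+2+\kappa$.

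*Key words and phrases.* Homogeneity, interactive effects, maximum likelihood threshold, nonsingular bilinear map, short panel.

## 1. Introduction

Many panels follow a large number of individuals for a small number of periods. For a response $y_{it}$ and a $p$-dimensional covariate $X_{it}$, Ke, Li and Zhang (2016) studied the model

$$
\begin{cases}y_{it}=\alpha_i+X_{it}^{\top}\beta_i+f_t^{\top}\lambda_i+\varepsilon_{it},\\ X_{it}=\mu_i+\Gamma_if_t+e_{it},\end{cases}\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1.1}
$$

Here $f_t$ is a $q$-dimensional latent factor with identity covariance, $\operatorname{var}(\varepsilon_{it})=\sigma_{1i}^2$ and $\operatorname{cov}(e_{it})=\sigma_{2i}^2I_p$. The coefficients obey the homogeneity condition

$$
\beta_{ij}=\zeta_k\quad\text{for }(i,j)\in A_k,\qquad k=1,\dots,K, \tag{1.2}
$$

where the groups $A_1,\dots,A_K$ partition the $np$ index pairs. Their procedure maximises the Gaussian likelihood twice. The first fit leaves all $\beta_{ij}$ free and is used to detect the groups. The second imposes (1.2).

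Both fits presuppose that the likelihood has a maximum. For the pooled model $\beta_1=\dots=\beta_n$, Bai and Li (2014) ensured this by confining the parameters to a compact set, with variances bounded away from zero. Ke, Li and Zhang (2016) dropped that restriction, but their theory produces a local maximiser and requires $n^2/T\to0$. Their application has $n=595$ and $T=7$. It is therefore natural to ask how long the panel must be for the maximum to exist, and how much homogeneity helps.

The smallest sample size that gives almost sure existence is called the maximum likelihood threshold. It has been studied for Gaussian graphical models [Buhl (1993), Uhler (2012), Gross and Sullivant (2018), Bernstein et al. (2021)], path diagrams [Drton et al. (2019)] and Kronecker covariances [Drton, Kuriki and Hoff (2021)]. That literature also considers the weak threshold, at which existence first has positive probability. The closest earlier work is Robertson and Symons (2007), who characterised when a pure factor model can be fitted to a singular sample covariance matrix. In (1.1) the factor model is fitted to residuals. These move with the coefficients, and (1.2) couples their movements across individuals.

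We determine the threshold for every partition, and give a combinatorial condition under which shorter panels fail almost surely. For a class of partitions that includes the pooled model with $p>q$, we identify the weak threshold with a classical invariant of bilinear maps. The same invariant governs typical ranks of real tensors [Sumi, Miyazaki and Sakata (2017)]. We then show, under normality and regularity conditions, that the global maximiser is already consistent at the threshold. Other estimators for interactive effects with fixed $T$ are available, for example in Ahn, Lee and Schmidt (2013). Our concern is the unrestricted likelihood of (1.1) itself.

Section 2 sets out the likelihood. Sections 3 and 4 contain the existence results and the asymptotic results. Examples and remaining questions follow in Sections 5 and 6. Conditions and proofs are collected in Section 7.

## 2. Estimation procedure

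Throughout, $p,q\ge1$, $n\ge q+1$ and $T\ge2$. Put $m=T-1$ and $N=n(p+1)$. Norms are Euclidean or Frobenius.

Let $O$ be an $m\times T$ matrix whose rows are orthonormal and orthogonal to the constant vector. Define

$$
y_i=O(y_{i1},\dots,y_{iT})^\top,\quad X_i=O(X_{i1},\dots,X_{iT})^\top,\quad Z_i=(y_i,X_i),\quad Z=(Z_1,\dots,Z_n).
$$

Under (1.2), the residual vector of individual $i$ is

$$
r_i=r_i(\zeta)=y_i-X_i\beta_i=y_i-W_i\zeta ,
$$

where the $k$th column of $W_i$ is the sum of the columns $j$ of $X_i$ with $(i,j)\in A_k$. Let $R=(r_1,X_1,\dots,r_n,X_n)$. Then $R=ZG$, where $G=G(\zeta)$ is block diagonal with blocks $\begin{pmatrix}1&0\\-\beta_i&I_p\end{pmatrix}$.

After the intercepts are maximised out, the log likelihood is a constant minus $TQ/2$, where

$$
Q(\zeta,H,\Psi)=\log|\Sigma|+\operatorname{tr}(R\Sigma^{-1}R^\top),\qquad \Sigma=HH^\top+\Psi . \tag{2.1}
$$

Here $H$ is $N\times q$ and $\Psi=\operatorname{diag}(\psi_{11},\psi_{21}I_p,\dots,\psi_{1n},\psi_{2n}I_p)$. A factor $T$ has been absorbed into $\Sigma$. As is usual in factor analysis, we allow $\psi_{1i},\psi_{2i}\ge0$ provided that $\Sigma$ is positive definite. We say that the maximum likelihood estimator (MLE) *exists* if $Q$ attains its infimum.

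Two partitions have names. In the *overfitting case* every group is a single pair $(i,j)$, and the MLE is the initial estimator $\tilde\beta_i$ of Ke, Li and Zhang (2016). In the *pooled case* the groups are the $p$ covariates. For a general partition we write $\hat\zeta$ for the MLE of $\zeta$.

We call $\zeta$ a *pole* if

$$
\sum_{i=1}^n c_i\,r_i(\zeta)=0\quad\text{for some }c\ne0\text{ with at most }q+1\text{ nonzero entries.} \tag{2.2}
$$

At a pole, $q$ factors reproduce the residuals of these individuals exactly, and the profile likelihood is infinite. See Lemma 3 in Section 7.3.

## 3. Existence results

In this section we assume only that $Z$ has a positive density (Condition 1 in Section 7.1). The fitted model need not be correct.

Individual $i$ *meets* group $k$ if $(i,j)\in A_k$ for some $j$. Let $\kappa$ be the largest number of groups met by a set of $q+1$ individuals, and put

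$$
T^*=q+2+\kappa .
$$

**Theorem 1** (Threshold). *Under Condition 1, the MLE exists almost surely if $T\ge T^*$. If $T<T^*$, the likelihood is unbounded with positive probability.*

The threshold is $(p+1)(q+1)+1$ in the overfitting case and $p+q+2$ in the pooled case. With $K$ groups it is at most $q+K+2$, however large $n$ and $p$ are. There are finitely many partitions, so almost sure statements hold for all of them simultaneously. They therefore apply to a partition chosen from the data.

For $T<T^*$, the question is whether (2.2) has a real solution. Let $S$ be a set of at most $q+1$ individuals, and let $\mathcal K$ be a nonempty set of groups, each met by some member of $S$. For $\mathcal J\subseteq\mathcal K$, let $\nu(\mathcal J)$ be the number of members of $S$ that meet a group in $\mathcal J$. Define $D(S,\mathcal K)$ to be the number of vectors $(a_k)_{k\in\mathcal K}$ of nonnegative integers such that

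$$
\sum_{k\in\mathcal J}a_k<\nu(\mathcal J)\quad\text{for every nonempty }\mathcal J\subseteq\mathcal K. \tag{3.1}
$$

**Theorem 2** (Parity). *Under Condition 1, if $D(S,\mathcal K)$ is odd and $T\le|S|+|\mathcal K|$, the likelihood is almost surely unbounded.*

If the count is odd for some $q+1$ individuals and $\kappa$ groups that they meet, the probability of existence jumps from zero to one at $T^*$. This gives two zero-one laws.

**Corollary 1** (Overfitting case and unknown partition). *Assume Condition 1.*

(i) *In the overfitting case, the MLE exists almost surely if $T>(p+1)(q+1)$. Otherwise the likelihood is almost surely unbounded.*

(ii) *Let $p,K\ge2$, and maximise also over all partitions with at most $K$ groups. The maximum exists almost surely if $T\ge q+2+\min\{K,p(q+1)\}$. Otherwise the likelihood is almost surely unbounded.*

For a given partition there need not be such a jump. A bilinear map $B:\mathbb R^r\times\mathbb R^s\to\mathbb R^l$ is *nonsingular* if $B(a,b)=0$ implies $a=0$ or $b=0$. The least $l$ for which one exists is denoted by $r\,\#\,s$. It lies between $\max(r,s)$ and $r+s-1$.

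**Theorem 3** (Weak threshold). *Assume Condition 1 and $p>q$.*

(i) *For any partition, almost surely, either the MLE exists or there is a pole.*

(ii) *Suppose that every individual meets every group, so that $T^*=q+K+2$. The probability that the MLE exists is*

$$
\begin{cases}0,& T\le (q+1)\,\#\,(K+1),\\ \text{strictly between 0 and 1},&(q+1)\,\#\,(K+1)<T<T^*,\\ 1,&T\ge T^*.\end{cases}
$$

Part (ii) covers the pooled case, where $K=p$. Since (1.2) lets different covariates share a coefficient, every pair $(q,K)$ also occurs for suitable $p$. Finding the weak thresholds of these models is thus the same problem as finding all the numbers $r\,\#\,s$ with $r,s\ge2$.

We quote two classical facts, both stated in Section 2 of Sumi, Miyazaki and Sakata (2017).

- By results of Hopf, Stiefel and Lam, $r\,\#\,s=r+s-1$ if and only if the binary expansions of $r-1$ and $s-1$ have no digit 1 in common. Equivalently, $\binom{r+s-2}{r-1}$ is odd.
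- By results of Hurwitz, Radon and Adams (1962), $r\,\#\,s=s$ if and only if $r\le\varrho(s)$. Here $\varrho(s)=8a+2^b$ when $s$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$. The number $\varrho(s)-1$ is the largest number of pointwise independent tangent vector fields on $S^{s-1}$.

Substituting these facts in Theorem 3 gives the following.

**Corollary 2.** *In the setting of Theorem 3(ii):*

(i) *the probability of existence is zero for all $T<T^*$ if and only if $\binom{q+K}{q}$ is odd;*

(ii) *it is positive for $T=K+2$ if and only if $q<\varrho(K+1)$;*

(iii) *when $K=q$, it is positive for $T=q+2$ if and only if $q\in\{1,3,7\}$.*

The three cases in (iii) come from multiplication of complex numbers, quaternions and octonions.

## 4. Asymptotic results

Now let $n\to\infty$ with $p$, $q$ and $T$ fixed. Conditions 2 and 3 in Section 7.1 require normal errors, bounded parameters, variances bounded away from zero and strong factors. Condition 4 requires a correct partition into a fixed number of large groups. These conditions concern the true parameters only, and the estimator may be any global maximiser. A superscript $0$ marks true values.

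Let $\mathcal I$ be the diagonal $K\times K$ matrix with entries

$$
\mathcal I_{kk}=\sum_{(i,j)\in A_k}\sigma_{2i}^2/\sigma_{1i}^2 .
$$

**Theorem 4** (Correct partition). *Assume Conditions 2–4.*

(i) *If $T\ge T^*$, then $\|\hat\zeta-\zeta^0\|=O_P(n^{-1/2}\log^4n)$.*

(ii) *Suppose that $T\ge T^*$ and $T\ge q+4$. The second inequality follows from the first when $K\ge2$. Then all estimated variances are positive with probability tending to one, and*

$$
\{(T-q-3)\,\mathcal I\}^{1/2}(\hat\zeta-\zeta^0)\xrightarrow{D}N(0,I_K).
$$

(iii) *Suppose that $T<T^*$, and that the largest number of disjoint sets of $q+1$ individuals, each meeting $\kappa$ groups, tends to infinity. Then every fixed nonempty open subset of $\mathbb R^K$ contains a pole with probability tending to one.*

A single period can therefore separate a likelihood whose poles become dense from one whose global maximiser is asymptotically normal.

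In the pooled case, Corollary 2.1 of Bai and Li (2014) gives the limit in (ii) with $T$ in place of $T-q-3$. They allow non-normal errors, but require $\sqrt n/T\to0$ and a compact parameter space. Of the $q+3$ periods lost here, one goes to the intercept and $q$ to the factors. The other two go to the individual variances, as in the common mean problem of Neyman and Scott (1948).

**Theorem 5** (Overfitting case). *Assume Conditions 2–3 and $T>(p+1)(q+1)$. Let $\beta_i^{\mathrm{or}}$ be the least squares coefficient of $X_{it}$ in the regression of $y_{it}$ on $(1,X_{it},f_t)$, using the true factors. For each fixed $i$, $\tilde\beta_i-\beta_i^{\mathrm{or}}\to0$ in probability, and*

$$
\frac{\sigma_{2i}}{\sigma_{1i}}(\tilde\beta_i-\beta_i^0)\xrightarrow{D}\frac{N(0,I_p)}{(\chi^2_{T-p-q})^{1/2}},
$$

*where the numerator and denominator are independent.*

## 5. Examples

Table 1 lists some values given by Theorem 1 and Corollaries 1 and 2.

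**Table 1.** *Smallest $T$ for which the MLE exists*

| $(p,q)$ | Overfitting, almost surely | Pooled, almost surely | Pooled, with positive probability |
|---|---|---|---|
| $(3,2)$ | 13 | 7 | 5 |
| $(4,3)$ | 21 | 9 | 9 |
| $(9,1)$ | 21 | 12 | 11 |
| $(7,6)$ | 57 | 15 | 9 |
| $(15,8)$ | 145 | 25 | 17 |

The panel simulations of Ke, Li and Zhang (2016) have $(p,q)=(4,3)$ and $T=50$. Both of their likelihoods then have a maximum almost surely.

Their income study has $(p,q)=(9,1)$ and $T=7$. The initial fit needs $T\ge21$. The selected partition has eight common coefficients and one coefficient split into three groups. Two individuals from different groups meet $\kappa=10$ groups and share eight of them, so $D=9$. The final fit therefore needs $T\ge13$, and fails almost surely below that length. Several covariates in the study are binary, so Condition 1 does not hold for those data. Our conclusion concerns data of the same dimensions with a positive density, for which both likelihoods are almost surely unbounded.

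## 6. Discussion

The threshold $T^*$ depends on the partition only through the groups that $q+1$ individuals can meet. The weak threshold is more delicate. We have identified it in the cases of Corollary 1 and Theorem 3(ii), and whenever Theorem 2 applies with $|S|+|\mathcal K|=T^*-1$. In other cases we have only the bounds from Theorems 1 and 2.

Theorem 4 takes the partition as given, and makes no claim that it can be recovered with fixed $T$. It leaves the limit law open in one case, namely $K=1$ and $T=q+3$. The proofs for Section 4 also rely on normality, which is not needed in Section 3.

## 7. Technical conditions and proofs

### 7.1. Technical conditions

**Condition 1.** The law of $Z$ has an almost everywhere positive density on $\mathbb R^{m\times N}$.

**Condition 2.** The numbers $p,q,T$ are fixed, and (1.1) holds with independent centred normal errors that are independent of the factors. We condition on the factors, and $F_0=O(f_1,\dots,f_T)^\top$ has rank $q$.

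**Condition 3.** For a constant $C_0$ and all $i$, the norms of $\beta_i^0$, $\lambda_i$ and $\Gamma_i$ are at most $C_0$, and $\sigma_{1i}^2,\sigma_{2i}^2\in[C_0^{-1},C_0]$. For large $n$, $n^{-1}\sum_i\Gamma_i^\top\Gamma_i\ge C_0^{-1}I_q$.

**Condition 4.** The partition is nonrandom, $K$ is fixed, (1.2) holds with true value $\zeta^0$, and $|A_k|\ge n/C_0$ for all $k$.

Condition 1 holds in the normal model with positive variances. The rank requirement in Condition 2 holds almost surely for independent normal factors when $T>q$. In inequalities below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

### 7.2. Proofs of the main results

Let $V$ be the cone of vectors $G(\zeta)u$, where $\zeta\in\mathbb R^K$ and $u\in\mathbb R^N$ has at most $q+1$ nonzero entries. Let $V_y\subseteq V$ be obtained by requiring $u$ to vanish outside the $n$ response coordinates. Put

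$$
\eta=\inf_{v\in V,\,\|v\|=1}\|Zv\|^2,\qquad \eta_y=\inf_{v\in V_y,\,\|v\|=1}\|Zv\|^2 .
$$

There is a pole exactly when $Zv=0$ for some nonzero $v\in V_y$. The lemmas used below are proved in Section 7.3.

**Proof of Theorem 1.** If $T\ge T^*$, then $\eta>0$ almost surely by Lemma 4, and the MLE exists by Lemma 3(ii).

Now let $T<T^*$, so that $m\le q+\kappa$. Take a set $S$ of $q+1$ individuals meeting $\kappa$ groups, and any $\zeta^*\in\mathbb R^K$. Consider the map

$$
(c,\zeta)\mapsto\sum_{i\in S}c_i(y_i-W_i\zeta)
$$

at $c=(1,\dots,1)$ and $\zeta=\zeta^*$. The columns of its derivative are the vectors $r_i(\zeta^*)$, $i\in S$, and the columns of $-\sum_{i\in S}W_i$.

By choosing the $X_i$, we can give $\kappa$ of the latter columns arbitrary values. By then choosing the $y_i$, we can give the $r_i(\zeta^*)$ arbitrary values with sum zero. Since $q+\kappa\ge m$, there are data for which the map vanishes at this point and its derivative is onto.

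By the implicit function theorem, for each neighbourhood of $\zeta^*$ there is a nonempty open set of values of $(Z_i)_{i\in S}$ that produce a pole in that neighbourhood. Condition 1 and Lemma 3(i) complete the proof. □

**Proof of Theorem 2.** Appending independent normal rows to $Z$ can only remove poles. We may therefore assume that $m=|S|+|\mathcal K|-1$.

In (2.2), put $c_i=0$ outside $S$, $\zeta_k=0$ outside $\mathcal K$, and $c_{i_0}=1$ for one $i_0\in S$. This gives $m$ polynomial equations in $m$ unknowns. Each contains the monomials $c_i$ for $i\in S$, and $c_i\zeta_k$ whenever $i\in S$ meets $k\in\mathcal K$. The array of coefficients is a surjective linear function of $Z$, so it has a density.

We use two published results. The first is the theorem of Kushnirenko (1976). For coefficients outside a proper algebraic set, $m$ equations with a common Newton polytope $\mathcal P$ have exactly $m!\operatorname{vol}(\mathcal P)$ solutions in $(\mathbb C\setminus\{0\})^m$.

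The second is from Sections 11 and 12 of Postnikov (2009). The root polytope of a connected bipartite graph with vertex classes $S$ and $\mathcal K'$ is the convex hull of the vectors $\mathbf e_i+\mathbf e_k$ over its edges $(i,k)$. Its normalised volume is the number of nonnegative integer vectors $(a_k)_{k\in\mathcal K'}$ with sum $|S|-1$ such that, for each nonempty $\mathcal J\subseteq\mathcal K'$, $\sum_{k\in\mathcal J}a_k$ is less than the number of neighbours of $\mathcal J$.

Take $\mathcal K'=\{0\}\cup\mathcal K$. Join $0$ to all of $S$, and join $i$ to $k$ when $i$ meets $k$. Deleting the coordinates $i_0$ and $0$ is a lattice isomorphism from this root polytope onto $\mathcal P$. In Postnikov's count, $a_0$ is determined by the other entries and is nonnegative by (3.1). The inequalities for sets containing $0$ hold automatically. Hence $m!\operatorname{vol}(\mathcal P)=D(S,\mathcal K)$.

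The real points of a proper algebraic set form a null set, so almost surely there is an odd number of solutions. Non-real solutions occur in conjugate pairs. One solution is therefore real, and it gives a pole. □

**Proof of Corollary 1.** The existence statements follow from Theorem 1. For the converses, it suffices by Theorem 2 to find $q+1$ individuals that meet the required number of groups and have odd $D$. If each group is met by only one of them, (3.1) forces every $a_k$ to vanish, so $D=1$. This proves (i).

For (ii), put $K^*=\min\{K,p(q+1)\}$. We divide the coefficients of $q+1$ individuals into $K^*$ groups, and assign all other coefficients to any of these groups. If $K^*\ge q+1$, we can make each group belong to just one of the $q+1$ individuals, so that $D=1$.

If $2\le K^*\le q$, choose $K'\in\{K^*-1,K^*\}$ with the parity of $q+1$. Split the $q+1$ individuals into $K'$ sets of odd size, and make all coefficients of each set one group. If $K'=K^*-1$, move one coefficient into a new group. Since $p\ge2$, its owner still meets the old group.

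In (3.1), the entry for the new group must vanish. Each other entry ranges freely from zero to the size of its set minus one. Thus $D$ is a product of odd numbers. □

**Proof of Theorem 3.** Let $\mathcal Z$ be the set of data matrices with a pole. It is semialgebraic by the Tarski–Seidenberg theorem. If $\eta_y=0$, there are unit vectors $v_l\in V_y$ with $Zv_l\to0$. The matrices $Z-Zv_lv_l^\top$ belong to $\mathcal Z$ and converge to $Z$.

The frontier $\overline{\mathcal Z}\setminus\mathcal Z$ of a nonempty semialgebraic set has smaller dimension than the set [Bochnak, Coste and Roy (1998), Section 2.8]. It is therefore null, and

$$
\text{almost surely, }\eta_y=0\text{ implies that there is a pole.} \tag{7.1}
$$

If $m\le q$, every $\zeta$ is a pole. If $m>q$, every $X_i$ has rank at least $q+1$ almost surely, because $p>q$. Part (i) now follows from (7.1) and Lemma 3(iii).

For (ii), identify $c\in\mathbb R^n$ with a vector on the response coordinates. Every individual meets every group, so

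$$
\|c\|^2(1+\|\zeta\|^2)\le\|G(\zeta)c\|^2\le p\|c\|^2(1+\|\zeta\|^2).
$$

Also, the multiples of the vectors $(1,-\zeta^\top)^\top$ are dense in $\mathbb R^{K+1}$. By compactness, $\eta_y>0$ if and only if

$$
\sum_ic_i(y_i,W_i)b\ne0\quad\text{for all }b\ne0\text{ and all }c\ne0\text{ with at most }q+1\text{ nonzero entries.} \tag{7.2}
$$

Compactness also shows that (7.2) is an open condition on $Z$.

If (7.2) holds, restricting $c$ to $q+1$ given individuals produces a nonsingular bilinear map into $\mathbb R^m$. Hence $m<(q+1)\,\#\,(K+1)$ implies $\eta_y=0$ for every $Z$. By (7.1), there is then a pole almost surely.

Conversely, let $B:\mathbb R^{q+1}\times\mathbb R^{K+1}\to\mathbb R^m$ be nonsingular, and put $x_i=(1,i,\dots,i^q)^\top$. Since $i$ meets every group, we can choose $Z_i$ such that $(y_i,W_i)b=B(x_i,b)$ for all $b$. Any $q+1$ of the $x_i$ are linearly independent, so (7.2) holds. It therefore holds on a nonempty open set. As $m\ge q+1$, Lemma 3(iii) gives existence almost everywhere on that set. The remaining assertions follow from Theorem 1. □

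For the next two proofs, let $d=T-q-1$, and let $M_0$ be the rank $d$ projection onto the orthogonal complement of the columns of $F_0$. Write $\varepsilon_i=O(\varepsilon_{i1},\dots,\varepsilon_{iT})^\top$ and $\gamma_n=n^{-1/2}\log^4n$. At a maximiser, put

$$
F=R\Sigma^{-1}H,\qquad \Pi=I_m-FF^\top . \tag{7.3}
$$

The event $\mathcal E_i=\{\|Z_i\|\le\log n\}$ fails with probability at most $C\exp(-c\log^2n)$. We may therefore work on $\bigcap_i\mathcal E_i$.

**Proof of Theorem 4.** Part (i) is contained in Lemma 6. We prove (ii) in three steps, noting that $d\ge3$.

*Step 1: the estimating equation.* Write

$$
\Phi=\Pi^{1/2}-M_0,\quad \Delta=\hat\zeta-\zeta^0,\quad \xi_i=M_0\varepsilon_i,\quad r_i^0=F_0\lambda_i+\varepsilon_i .
$$

Then $\Pi^{1/2}r_i(\hat\zeta)=\xi_i+\delta_i$, where $\delta_i=\Phi r_i^0-\Pi^{1/2}W_i\Delta$. By Lemma 6, with probability tending to one,

$$
\|\Phi\|+\|\Delta\|\le C\gamma_n,\qquad \max_i\|\delta_i\|\le C\gamma_n\log n .
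$$

Since $d\ge3$, we have $P(\|\xi_i\|\le t)\le Ct^3$, and likewise for $\|M_0X_i\|$. With probability tending to one, all these norms exceed $n^{-2/5}$. In that event $\|\delta_i\|\le\|\xi_i\|/2$ and $\Pi^{1/2}X_i\neq0$ for every $i$. Lemma 5 shows that all estimated variances are positive, and that

$$
\sum_iW_i^\top(M_0+\Phi)\,g(\xi_i+\delta_i)=0,\qquad g(x)=x/\|x\|^2 . \tag{7.4}
$$

*Step 2: expansion.* The derivative of $g$ is $\dot g(x)=\|x\|^{-2}(I_m-2xx^\top/\|x\|^2)$, and its second derivatives are $O(\|x\|^{-3})$. Expanding (7.4) gives

$$
\begin{aligned}
\Big\{\sum_iW_i^\top M_0\dot g(\xi_i)M_0W_i\Big\}\Delta={}&\sum_iW_i^\top g(\xi_i)+\sum_i\big\{W_i^\top\Phi g(\xi_i)+W_i^\top M_0\dot g(\xi_i)\Phi r_i^0\big\}\\
&+O\Big(\gamma_n^2\log^3n\sum_i(\|\xi_i\|^{-2}+\|\xi_i\|^{-3})\Big).
\end{aligned} \tag{7.5}
$$

We have $E\|\xi_i\|^{-5/2}\le C$. Hence $\sum_i\|\xi_i\|^{-2}=O_P(n)$ and

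$$
\sum_i\|\xi_i\|^{-3}\le\Big(\sum_i\|\xi_i\|^{-5/2}\Big)^{6/5}=O_P(n^{6/5}).
$$

The last term of (7.5) is therefore $o_P(n^{1/2})$.

The second sum on the right of (7.5) is linear in $\Phi$. The coefficient of each entry of $\Phi$ is a sum of independent variables. They have mean zero, because $W_i$ is independent of $\varepsilon_i$, $Eg(\xi_i)=0$ and $E(M_0W_i)=0$. Their absolute moments of order $5/4$ are bounded, since $W_i$, $\xi_i$ and $\varepsilon_i-\xi_i$ are independent.

For independent centred variables, the inequality of von Bahr and Esseen (1965) gives $E|\sum_ix_i|^{5/4}\le2\sum_iE|x_i|^{5/4}$. The second sum is thus $O_P(n^{4/5}\gamma_n)=o_P(n^{1/2})$.

*Step 3: the leading terms.* Spherical symmetry and the identity $E\|\xi_i\|^{-2}=\{(d-2)\sigma_{1i}^2\}^{-1}$ give

$$
E\{M_0\dot g(\xi_i)M_0\}=\frac{M_0}{d\sigma_{1i}^2},\qquad E\{g(\xi_i)g(\xi_i)^\top\}=\frac{M_0}{d(d-2)\sigma_{1i}^2}.
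$$

The matrix $E(W_i^\top M_0W_i)$ is diagonal, with $k$th entry $d\sigma_{2i}^2|\{j:(i,j)\in A_k\}|$. By the same moment inequality, the matrix on the left of (7.5) is $\mathcal I+O_P(n^{4/5})$.

The first sum on the right has mean zero and covariance $\mathcal I/(d-2)$. Its terms have bounded moments of order $5/2$, and the diagonal entries of $\mathcal I$ are of order $n$. Lyapunov's theorem now proves (ii), as $d-2=T-q-3$.

For (iii), use the open sets of data constructed in the proof of Theorem 1. Because $K$ is fixed, the coefficients of $q+1$ individuals can be assigned to groups in only finitely many ways, so finitely many open sets suffice. By Condition 3, their probabilities are bounded away from zero. Disjoint sets of individuals are independent given the factors, and (iii) follows. □

**Proof of Theorem 5.** Lemma 5 gives $X_i^\top\Pi(y_i-X_i\tilde\beta_i)=0$, and Lemma 6 gives $\Pi\to M_0$ in probability. The matrix $X_i^\top M_0X_i/\sigma_{2i}^2$ is standard Wishart with $d>p$ degrees of freedom. Therefore

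$$
\tilde\beta_i-(X_i^\top M_0X_i)^{-1}X_i^\top M_0y_i=\tilde\beta_i-\beta_i^{\mathrm{or}}\xrightarrow{P}0 .
$$

Given $X_i$, the vector $\beta_i^{\mathrm{or}}-\beta_i^0$ is centred normal with covariance $\sigma_{1i}^2(X_i^\top M_0X_i)^{-1}$. For a unit vector $a$, the reciprocal of $\sigma_{2i}^2a^\top(X_i^\top M_0X_i)^{-1}a$ has the $\chi^2_{d-p+1}$ distribution. This identifies the law of every linear combination, and $d-p+1=T-p-q$. □

### 7.3. Proofs of the technical lemmas

It is convenient to express (2.1) in terms of $Z$. Put $\Xi=G^{-\top}\Sigma G^{-1}$. Since $|G|=1$,

$$
Q=\log|\Xi|+\operatorname{tr}(Z\Xi^{-1}Z^\top),\qquad \Xi=LL^\top+\Omega .
$$

Here $L=G^{-\top}H$ is an arbitrary $N\times q$ matrix, and $\Omega$ is block diagonal with blocks

$$
\Omega_i=\begin{pmatrix}\psi_{1i}+\psi_{2i}\|\beta_i\|^2&\psi_{2i}\beta_i^\top\\ \psi_{2i}\beta_i&\psi_{2i}I_p\end{pmatrix}. \tag{7.6}
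$$

Let $\omega$ be the smallest eigenvalue of $\Xi$.

**Lemma 1.** *The set of all matrices $LL^\top+\Omega$, including singular ones, is a closed cone.*

**Proof.** Along a convergent sequence, $L$ and $\Omega$ are bounded. Pass to a subsequence on which both converge and each $\zeta_k$ converges in $[-\infty,\infty]$. Define the new value of $\zeta_k$ to be its limit if that is finite, and zero otherwise.

If $i$ meets no divergent group, the limit of $\Omega_i$ has the form (7.6) with the limiting coefficients. Otherwise $\|\beta_i\|\to\infty$ while $\psi_{2i}\|\beta_i\|^2$ stays bounded. Then $\psi_{2i}\to0$ and $\psi_{2i}\beta_i\to0$. The limit has the form (7.6) with $\psi_{2i}=0$, for any value of $\beta_i$. □

The next lemma is a Carathéodory type argument. It shows that near singularity of $\Xi$ can be detected on $q+1$ columns of $R$, uniformly in $\zeta$.

**Lemma 2.** *There is a vector $u$ with at most $q+1$ nonzero entries such that $\|Gu\|\ge1$ and $u^\top\Sigma u\le N\omega$.*

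**Proof.** Let $v$ be a unit eigenvector of $\Xi$ for $\omega$, and let $u^0=G^{-1}v$. Then $u^{0\top}\Sigma u^0=\omega$. Consider the vectors $u$ whose entries are zero or have the same sign as the corresponding entries of $u^0$, and which satisfy

$$
H^\top u=H^\top u^0,\qquad v^\top Gu=1 .
$$

Minimising $\sum_a\Psi_{aa}^{1/2}|u_a|$ over these vectors is a linear programme in standard form with $q+1$ equality constraints. It is feasible and bounded below, so it has an optimal solution $u$ with at most $q+1$ nonzero entries. The last constraint gives $\|Gu\|\ge1$, and

$$
u^\top\Psi u\le\Big(\sum_a\Psi_{aa}^{1/2}|u_a|\Big)^2\le\Big(\sum_a\Psi_{aa}^{1/2}|u_a^0|\Big)^2\le Nu^{0\top}\Psi u^0 .
$$

Adding $\|H^\top u\|^2=\|H^\top u^0\|^2$ proves the claim. □

**Lemma 3.** (i) *If $\zeta$ is a pole, $Q(\zeta,\cdot,\cdot)$ is unbounded below, even over positive variances.*

(ii) *If $\eta>0$, the MLE exists, and every maximiser has $Q=N+\log|\Xi|$ and $\omega\ge\eta/N^2$.*

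(iii) *If $\eta_y>0$ and every $X_i$ has rank at least $q+1$, the MLE exists.*

**Proof.** For (i), let $S$ be the support of $c$ in (2.2). Within the response coordinates of $S$, the orthogonal complement of $c$ has dimension at most $q$. Let $HH^\top$ be the projection onto it. Put $\psi_{1i}=t$ for $i\in S$, and set all other variances to one. As $t\downarrow0$, $\log|\Sigma|=\log t+O(1)$. The trace term stays bounded because $Rc=0$.

For (ii) and (iii), minimising $Q$ over positive multiples of $\Xi$ makes the trace term equal to $N$. We may restrict attention to such $\Xi$, for which $Q=N+\log|\Xi|$. If $\omega$ is bounded away from zero on this set, the sublevel sets of $Q$ in it are bounded. They are then compact by Lemma 1, and the minimum is attained.

Since $\Sigma^{-1}\ge uu^\top/(u^\top\Sigma u)$ for $u\ne0$, on this set we have

$$
\|ZGu\|^2\le N\,u^\top\Sigma u\quad\text{for all }u. \tag{7.7}
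$$

The vector of Lemma 2 gives $\eta\le N^2\omega$, which proves (ii).

For (iii), let $s>0$ be the minimum over $i$ of the $(q+1)$th singular value of $X_i$. Embed the span of the first $q+1$ right singular vectors of $X_i$ in the covariate coordinates of individual $i$. It contains a unit vector $w$ with $H^\top w=0$. Since $Gw=w$, (7.7) gives $\psi_{2i}\ge s^2/N$.

Split the vector of Lemma 2 as $u=u_y+u_x$, according to response and covariate coordinates. Then $\|u_x\|\le t:=N\omega^{1/2}/s$. Since $Gu_x=u_x$ and $Gu_y\in V_y$,

$$
N\omega^{1/2}\ge\|ZGu\|\ge\eta_y^{1/2}(1-t)-\|Z\|t .
$$

This bounds $\omega$ away from zero. □

**Lemma 4.** *Let $T\ge T^*$. Then $\eta>0$ for Lebesgue almost every $Z$. Under Conditions 2–3, $P(\eta\ge n^{-2q-4})\to1$.*

**Proof.** Fix a set of $q+1$ coordinates containing the support of $u$. The corresponding part of $V$ is a cone that involves at most $q+1$ individuals. It is the image of a polynomial map in at most $q+1+\kappa$ variables. Its unit vectors therefore form a bounded semialgebraic set of dimension at most $q+\kappa\le m-1$.

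For $0<h<1$, such a set has an $h$-net of at most $Ch^{-(m-1)}$ of its points [Yomdin and Comte (2004), Chapter 5]. The constant is uniform, because up to relabelling only finitely many sets occur for given $p$ and $q$.

Suppose that Conditions 2–3 hold, or that $Z$ has independent standard normal entries. For a unit vector $v$, $Zv$ is normal with covariance at least $cI_m$. Hence $P(\|Zv\|\le t)\le Ct^m$. If $\eta<h^2$ and $\max_i\|Z_i\|\le b$, where $b\ge1$, then some net point has $\|Zv\|\le Cbh$. A union bound gives

$$
P\big(\eta<h^2,\ \max_i\|Z_i\|\le b\big)\le CN^{q+1}b^mh .
$$

Letting $h\to0$ and then $b\to\infty$ proves the first claim. Taking $b=\log n$ and $h=n^{-q-2}$ proves the second. □

The next lemma adapts the classical likelihood equations of factor analysis [Anderson and Rubin (1956)]. It remains valid when some variances vanish.

**Lemma 5.** *At any maximiser, the matrices in (7.3) satisfy $0\le\Pi\le I_m$, and the following hold.*

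(i) *$\psi_{1i}=r_i^\top\Pi r_i$ and $p\psi_{2i}=\operatorname{tr}(X_i^\top\Pi X_i)$.*

(ii) *If all $\psi_{1i}>0$, then $\sum_iW_i^\top\Pi r_i/\psi_{1i}=0$. In the overfitting case, $X_i^\top\Pi r_i=0$ for every $i$, without this proviso.*

(iii) *If $x$ is a unit eigenvector of $\Pi$ in the column space of $F$, with eigenvalue $\pi$, then $\pi\|R^\top x\|^2\le\max_a\Psi_{aa}$.*

**Proof.** The gradient of $Q$ with respect to $\Sigma$ is $J=\Sigma^{-1}-\Sigma^{-1}R^\top R\Sigma^{-1}$. Stationarity in $H$ gives $JH=0$, that is, $H=R^\top F$. Hence $F^\top F=H^\top\Sigma^{-1}H\le I_q$, and so $0\le\Pi\le I_m$. Moreover,

$$
\Psi-R^\top\Pi R=\Sigma-R^\top R=\Sigma J\Sigma=\Psi J\Psi .
$$

Consider a block of coordinates that share one variance. Either that variance is zero, or stationarity makes the trace of $J$ over the block zero. In both cases the trace of $\Psi J\Psi$ over the block vanishes. This proves (i).

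Put $U=R\Sigma^{-1}$, and let $U_i$ be its column for the $i$th response. Then $R=FH^\top+U\Psi$, so $\Pi R=U\Psi$. In particular, $\Pi r_i=\psi_{1i}U_i$. Stationarity in $\zeta$ gives $\sum_iW_i^\top U_i=0$, which in the overfitting case reads $X_i^\top U_i=0$ for each $i$. This proves (ii).

Finally, $R\Sigma^{-1}R^\top F=F$ and $U\Psi U^\top=R\Sigma^{-1}R^\top-FF^\top$. Thus $x^\top U\Psi U^\top x=\pi$, and

$$
\pi^2\|R^\top x\|^2=\|\Psi U^\top x\|^2\le\pi\max_a\Psi_{aa}.
$$

This proves (iii). □

**Lemma 6.** *Assume Conditions 2–3 and $T\ge T^*$. Suppose that either Condition 4 holds (the grouped case) or we are in the overfitting case. With probability tending to one, every maximiser satisfies $\|\Pi^{1/2}-M_0\|\le C\gamma_n$. In the grouped case it also satisfies $\|\hat\zeta-\zeta^0\|\le C\gamma_n$.*

**Proof.** Let $\tau=n^{-2q-4}/N^2$. By Lemmas 3 and 4, we may work on an event on which every maximiser has $\omega\ge\tau$ and every $\mathcal E_i$ holds.

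Let $M$ range over the orthogonal projections of rank $d$ in $\mathbb R^m$. In the grouped case, put $\theta=(M,\zeta)$ and $a_i(\theta)=\|Mr_i(\zeta)\|^2$. In the overfitting case, put $\theta=M$ and $a_i(\theta)=\min_\beta\|M(y_i-X_i\beta)\|^2$. In both cases, let $\theta_0$ be the true value, and define

$$
b_i(\theta)=\|MX_i\|^2/p,\qquad \ell_i(\theta)=\log\{a_i(\theta)\vee\tau\}+p\log\{b_i(\theta)\vee\tau\}.
$$

Let $s_i=\min(\|M_0\varepsilon_i\|,\|M_0X_i\|)$ in the grouped case. In the overfitting case, let $s_i$ be the $(p+1)$th singular value of $M_0Z_i$. Then

$$
P(s_i\le t)\le Ct^2 . \tag{7.8}
$$

In the grouped case this holds because $d\ge\kappa+1\ge2$. In the overfitting case, $d-p\ge pq+1\ge2$. In a basis of the range of $M_0$, the matrix $M_0Z_i$ is a standard normal $d\times(p+1)$ matrix multiplied by a matrix with bounded inverse. The least singular value of the normal matrix is at least $(p+1)^{-1/2}$ times the least distance from one column to the span of the others. Each squared distance is $\chi^2_{d-p}$, which gives (7.8). In particular, we may assume that $\min_is_i\ge1/n$.

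*Step 1: an upper bound for the minimum of $Q$.* Take the coefficients $\zeta^0$ in the grouped case and $\beta_i^{\mathrm{or}}$ in the overfitting case. Since $\|\beta_i^{\mathrm{or}}\|\le\|y_i\|/s_i$ in the latter case, we have $\|R\|\le n^C$ in both. Take $\psi_{1i}=a_i(\theta_0)\vee\tau$ and $\psi_{2i}=b_i(\theta_0)\vee\tau$. Take $H=R^\top O_0$, where the columns of $O_0$ are an orthonormal basis for the column space of $F_0$. Then

$$
R=(O_0,\ M_0R\Psi^{-1/2})\,(H,\ \Psi^{1/2})^\top .
$$

It follows that the trace term is at most $\|O_0\|^2+\|M_0R\Psi^{-1/2}\|^2\le q+N$. Also, $\log|\Sigma|\le\log|\Psi|+q\log(1+\|R\|^2/\tau)$. Hence

$$
\min Q\le N+\sum_i\ell_i(\theta_0)+C\log n . \tag{7.9}
$$

*Step 2: reduction to a finite set.* Now consider any maximiser. Since $\Xi-\Omega$ is positive semidefinite of rank at most $q$, $\Omega$ has at most $q$ eigenvalues below $\tau$. Let $\mathcal B$ be the set of individuals whose block $\Omega_i$ has such an eigenvalue, so that $|\mathcal B|\le q$. Each ordered eigenvalue of $\Xi$ is at least $\tau$, and at least the corresponding eigenvalue of $\Omega$. Therefore

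$$
\min Q\ge N+\sum_{i\notin\mathcal B}(\log\psi_{1i}+p\log\psi_{2i})-C\log n . \tag{7.10}
$$

For $i\notin\mathcal B$, evaluating the quadratic form (7.6) at $(1,-\beta_i^\top)^\top$ and at a covariate coordinate gives

$$
\psi_{1i}\ge\tau(1+\|\beta_i\|^2),\qquad\psi_{2i}\ge\tau . \tag{7.11}
$$

In the grouped case, each group is met by at least $cn$ individuals outside $\mathcal B$. The right side of (7.9) is at most $Cn\log n$. Thus (7.10) and (7.11) imply $\|\hat\zeta\|\le n^C$.

Let $\Theta_n$ be a nonrandom net of mesh $h=\tau^{1/2}/n^2$ for all values of $\theta$, subject to this bound on $\zeta$. Its size is at most a power of $n$. Let $M$ be any rank $d$ projection with $MF=0$. Let $\hat\theta$ be $(M,\hat\zeta)$ or $M$, according to the case, and choose $\theta'\in\Theta_n$ within distance $h$ of $\hat\theta$.

Since $\Pi\ge M$, Lemma 5(i) and (7.11) give, for $i\notin\mathcal B$,

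$$
a_i(\theta')^{1/2}\le\|Mr_i\|+Ch\log n\,(1+\|\beta_i\|^2)^{1/2}\le\psi_{1i}^{1/2}(1+C/n).
$$

In the same way, $b_i(\theta')^{1/2}\le\psi_{2i}^{1/2}(1+C/n)$. For $i\in\mathcal B$ we use the bound $\ell_i(\theta')\le C\log n$. Combining these bounds with (7.9) and (7.10) yields

$$
\sum_i\{\ell_i(\theta')-\ell_i(\theta_0)\}\le C\log n . \tag{7.12}
$$

*Step 3: distant points violate (7.12).* Fix $\theta\in\Theta_n$ with $\gamma:=\min(1,\|\theta-\theta_0\|)\ge\gamma_n$, and write $Y_i=\ell_i(\theta)-\ell_i(\theta_0)$.

A noncentral variable $\chi^2_k(\nu)$ is a mixture of the variables $\chi^2_{k+2j}$, where $j$ is Poisson with mean $\nu/2$. Let $\phi(x)=\log(\sigma^2x\vee\tau)$, with $\sigma^2$ in a compact subset of $(0,\infty)$. As $\phi$ is nondecreasing and $\tau\le1$,

$$
E\phi(\chi_k^2(\nu))-E\phi(\chi_k^2)\ge(1-e^{-\nu/2})\{E\phi(\chi^2_{k+2})-E\phi(\chi^2_k)\}\ge c\min(1,\nu). \tag{7.13}
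$$

The variable $pb_i(\theta)/\sigma_{2i}^2$ is $\chi^2_{dp}$ with bounded noncentrality $\|MF_0\Gamma_i^\top\|^2/\sigma_{2i}^2$. By (7.13) and Condition 3, the $b_i$ terms contribute at least $cn\|MF_0\|^2$ to $\sum_iEY_i$. This is at least $cn\|M-M_0\|^2$, because $F_0$ has rank $q$ and $\|M-M_0\|^2=2\|M(I_m-M_0)\|^2$.

Given $X_i$, the variable $a_i(\theta)/\sigma_{1i}^2$ is also noncentral chi-squared. It has $d$ degrees of freedom in the grouped case and $d-p$ in the overfitting case, and it is central at $\theta_0$. Each $a_i$ term thus makes a nonnegative contribution.

In the grouped case, the noncentrality is $\sigma_{1i}^{-2}$ times the squared norm of

$$
M\{F_0\lambda_i-X_i(\beta_i-\beta_i^0)\}.
$$

This vector is normal with covariance $\sigma_{2i}^2\|\beta_i-\beta_i^0\|^2M$. Its norm is therefore at least $c\|\beta_i-\beta_i^0\|$ with probability at least $1/2$. By Condition 4, the $a_i$ terms contribute at least $cn\min(1,\|\zeta-\zeta^0\|^2)$. In both cases we obtain

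$$
\sum_iEY_i\ge c_1n\gamma^2 \tag{7.14}
$$

for a constant $c_1>0$.

We next show that, on $\mathcal E_i$,

$$
|Y_i|\le C\log n\,\min(1,\gamma\log n/s_i). \tag{7.15}
$$

The bound $C\log n$ follows from the truncation at $\tau$ and the bound on $\zeta$. Suppose that $\gamma\log n/s_i$ is less than a small constant. Then $\gamma<1$, since $s_i\le\log n$, and so $\gamma=\|\theta-\theta_0\|$. In the grouped case, $Mr_i(\zeta)$ and $MX_i$ differ from their values at $\theta_0$ by at most $C\gamma\log n$. In the overfitting case,

$$
\|(M-M_0)Z_iv\|\le(\gamma\log n/s_i)\|M_0Z_iv\|\quad\text{for all }v .
$$

In either case, $a_i(\theta)/a_i(\theta_0)$ and $b_i(\theta)/b_i(\theta_0)$ are within $C\gamma\log n/s_i$ of one. This proves (7.15).

Integrating (7.15) with (7.8) gives $E(Y_i^2\mathbf 1_{\mathcal E_i})\le C\gamma^2\log^5n$. Since $EY_i^2\le C\log^2n$, replacing $Y_i$ by $Y_i\mathbf 1_{\mathcal E_i}$ changes the left side of (7.14) by $o(1)$. Bernstein's inequality then gives

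$$
P\Big(\sum_iY_i\mathbf 1_{\mathcal E_i}\le c_1n\gamma^2/2\Big)\le\exp(-cn\gamma^2/\log^5n)\le\exp(-c\log^3n).
$$

Take a union bound over $\Theta_n$, and note that $n\gamma_n^2=\log^8n$. With probability tending to one, (7.12) forces $\|\theta'-\theta_0\|<\gamma_n$. Hence $\|\hat\theta-\theta_0\|\le2\gamma_n$ for every maximiser and every choice of $M$ in Step 2.

*Step 4: from $M$ to $\Pi$.* Suppose that $F$ has rank less than $q$. The null space of $F^\top$ then has dimension at least $d+1$, so it contains a unit vector $x$ with $M_0x=0$. We could choose $M$ with $Mx=x$, which would give $\|M-M_0\|\ge1$ and contradict Step 3. Thus $F$ has rank $q$, and $\Pi-M$ is the restriction of $\Pi$ to the column space of $F$.

By Lemma 5(i), $\max_a\Psi_{aa}\le C\log^2n$. For $\psi_{1i}$ in the grouped case, this uses the boundedness of $\hat\zeta$. In the overfitting case, Lemma 5(ii) shows that $\tilde\beta_i$ minimises $r_i^\top\Pi r_i$, so $\psi_{1i}\le\|y_i\|^2$.

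By the law of large numbers, $RR^\top\ge\sum_iX_iX_i^\top\ge cnI_m$ with probability tending to one. Lemma 5(iii) now bounds the eigenvalues of $\Pi-M$ by $C\log^2n/n$. Therefore $\|\Pi^{1/2}-M\|\le Cn^{-1/2}\log n$, and the lemma follows. □
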